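# Sharp limits of multilevel preconditioning for a control-volume discretization of Biot's equations in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter-robust block preconditioners of Wei and Zhao for Biot's equations need a solver for a cell-centered displacement block. We determine how well multilevel methods with full coarsening can treat this block on uniform dyadic meshes of a clamped cube with constant Lamé parameters. We admit every additive preconditioner generated by a family of functions of which \(O(H^{-3})\) have support width at least \(H\), for each \(H\ge h\). The functions are otherwise arbitrary and may depend on the parameters. The best condition number in this class has exact order
\[
\min\{h^{-2},(1+\lambda/\mu)^{4/5}\}.
\]
The lower bound carries over to Galerkin V-cycles and, with exponent \(2/3\), to Galerkin W-cycles. The upper bound is attained by adding a sparse network of channels to an auxiliary-space hierarchy. The same optimal order holds for block-diagonal preconditioning of the condensed Biot system with such a displacement solver, for all values of storage, permeability, and time step. The displacement results also hold for the \(Q_1\)–\(P_0\) hexahedral element.

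## 1. Introduction

Robust solvers for the quasi-static Biot model are usually built in two stages. One first finds a block-diagonal matrix that preconditions the discrete system uniformly in the parameters. One then replaces its blocks by inexpensive approximations, most often multigrid cycles. This paper concerns the second stage when the solid is nearly incompressible.

Wei and Zhao [17] completed the first stage for a stabilized control-volume scheme, which extends an elasticity method of Fu and Zhao. Local elimination of stress and Darcy velocity leaves one displacement, rotation, and pressure per cell. Their Schur-consistent preconditioner has parameter-independent spectral bounds, and its rotation block may be replaced by a mass matrix. The analysis assumes that the displacement block \(\mathsf K_{uu}\) is inverted exactly. Their computations use a two-grid solver for this block, for which no estimate is given.

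For inf–sup stable elements, robust multigrid can be obtained from smoothers and prolongations that respect the kernel of the discrete divergence [15, 12, 8]. Robust overlapping Schwarz methods are also available [6]. The work closest to ours is that of Fu and Zhong [9], who treat a variant of the control-volume scheme with vertex rotations. They split its energy into shear and volumetric parts and construct a two-grid method whose condition number is bounded in \(\lambda/\mu\) on each fixed pair of grids. The discrete divergence in both variants has the stencil of the \(Q_1\)–\(P_0\) element, whose checkerboard modes are classical [14].

Lower bounds for subspace correction methods usually concern a prescribed decomposition [4]. Two-grid theory also identifies the best coarse space of a given dimension for a given smoother [7]. We are not aware of an earlier bound for the present operator that covers all multilevel prolongations.

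There are two difficulties. First, the slow modes that we use are far fewer than the unknowns of the first coarse level, so that level is large enough to contain them. The lower bound must exploit the locality of all levels at once. Second, the rate \(\lambda/\mu\) suggested by the checkerboard modes can be beaten, so the optimal hierarchy has to be found as well.

Let \(t=1+\lambda/\mu\). On uniform dyadic meshes of the clamped unit cube, we prove the following.

1. Every additive multilevel preconditioner for \(\mathsf K_{uu}\) with full coarsening has condition number at least \(c\min\{h^{-2},t^{4/5}\}\). Galerkin V- and W-cycles with full coarsening have contraction numbers at least \(1-C/\min\{h^{-2},t^{4/5}\}\) and \(1-C/\min\{h^{-2},t^{2/3}\}\), respectively. A power of \(t\) is lost whenever the number of unknowns drops by a fixed factor larger than four as the support width doubles (Theorem 3.4).
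2. An explicit additive preconditioner with full coarsening has condition number at most \(C\min\{h^{-2},t^{4/5}\}\), with no logarithmic factor (Theorem 4.4).
3. The same order is optimal for the condensed Biot system, even if the rotation and pressure preconditioners are chosen freely (Theorem 5.1).
4. The displacement two-grid solver of [17], taken with \(2\times2\times2\) aggregates, has contraction number at least \(1-C/\min\{h^{-2},t\}\) (Proposition 5.2).

Section 2 recalls the discretization and writes the displacement energy in lattice form. Section 3 proves the lower bounds, and Section 4 constructs the optimal preconditioner. Section 5 returns to the Biot system, and Section 6 concludes.

## 2. The control-volume discretization

### 2.1. Discrete spaces and condensed matrices

Let \(\Omega=(0,1)^3\) be divided into \(N^3\) cubical cells of side \(h=1/N\), where \(N\ge2\) is a power of two. Displacement and pressure vanish on \(\partial\Omega\). The Lamé parameters \(\mu>0\) and \(\lambda\ge0\) are constant. Set
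\[
t:=1+\lambda/\mu,\qquad K_{\rm dr}:=\lambda+2\mu/3\simeq\mu t .
\]
Constants hidden in \(\lesssim\) and \(\simeq\) never depend on \(h\), on the time step, or on the physical parameters.

Each cell is split into eight subcells. The subcells around a mesh vertex form its interaction region. The stress space \(\Sigma_h\) consists of the subcellwise constant matrix fields whose normal traces are continuous across the quarters of interior cell faces. Displacement, rotation, and pressure are constant on cells. With \(\tau^D\) denoting the deviatoric part, let
\[
\|\tau\|_{\mathcal A}^2:=\frac1{2\mu}\|\tau^D\|_{L^2}^2+\frac1{9K_{\rm dr}}\|\operatorname{tr}\tau\|_{L^2}^2,
\qquad
b(\tau,v):=\sum_F(\tau n,[\![v]\!])_F .
\]
The sum runs over all quarterfaces, and boundary jumps are traces. Eliminating the stress gives
\[
(\mathsf K_{uu}v,v)=\sup_{0\ne\tau\in\Sigma_h}\frac{b(\tau,v)^2}{\|\tau\|_{\mathcal A}^2}.
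\]

The condensed Biot matrix is
\[
\mathcal A_{\rm red}=\begin{bmatrix}-\mathsf K_m&-\mathsf L\\-\mathsf L^\top&\mathsf T_p\end{bmatrix},
\]
where \(\mathsf K_m\) acts on displacement and rotation. We use three facts from [17, Sections 2.3–2.4, Theorem 3.3, Corollary 3.11]. They hold for a fixed stabilization parameter and \(h\le h_0\), with \(h_0\) as in that paper.

- **(F1)** The matrices \(\mathsf K_m\) and \(\mathsf T_p\) are symmetric positive definite (SPD), the latter by the Darcy inf–sup condition. The displacement diagonal block of \(\mathsf K_m\) is \(\mathsf K_{uu}\).
- **(F2)** Given a pressure \(p\), let \(\pi\) be the \(\mathcal A\)-orthogonal projection of \(\alpha_BpI\) onto \(\Sigma_h\), where \(\alpha_B\) is the Biot–Willis coefficient. Then \((\mathsf Lp,(v,0))=b(\pi,v)\) and \((\mathsf T_pp,p)\ge\|\alpha_BpI-\pi\|_{\mathcal A}^2\).
- **(F3)** There are SPD blocks \(\mathsf K_{\gamma\gamma}\) and \(\mathsf P_{\rm sc}\) such that the eigenvalues of \(\operatorname{diag}(\mathsf K_{uu},\mathsf K_{\gamma\gamma},\mathsf P_{\rm sc})^{-1}\mathcal A_{\rm red}\) have modulus \(\simeq1\).

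### 2.2. Lattice form of the displacement block

Label the cells by \(x\in\{1,\dots,N\}^3\). Let \(V\) be the space of displacements, extended by zero to \(\mathbb Z^3\). We write \((\cdot,\cdot)\) and \(\|\cdot\|\) for the unweighted \(\ell^2\) inner product and norm. Define
\[
\delta_ju(x):=\tfrac12\bigl(u(x+e_j)-u(x)\bigr),\qquad
m_ju(x):=\tfrac12\bigl(u(x+e_j)+u(x)\bigr),
\]
and \(\|\nabla u\|^2:=\sum_j\|\delta_ju\|^2\). The discrete divergence and curls are
\[
Dv:=\delta_1m_2m_3v_1+m_1\delta_2m_3v_2+m_1m_2\delta_3v_3,
\qquad
\operatorname{curl}_{ij}\psi:=(m_i\delta_j\psi)e_i-(\delta_im_j\psi)e_j .
\]
They satisfy \(D\operatorname{curl}_{ij}=0\). The signs \(\chi_j(x):=(-1)^{x_j}\) exchange differences and means:
\[
\delta_j(\chi_ju)=-\chi_jm_ju,\qquad m_j(\chi_ju)=-\chi_j\delta_ju. \tag{2.1}
\]
We abbreviate \(\chi:=\chi_1\chi_2\).

The first assertion below is the counterpart for \(\mathsf K_{uu}\) of the splitting in [9].

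**Lemma 2.1.** *The form \(a(v,w):=(\mu h)^{-1}(\mathsf K_{uu}v,w)\) satisfies*
\[
\|v\|_a^2:=a(v,v)\simeq\|\nabla v\|^2+t\|Dv\|^2. \tag{2.2}
\]
*If \(Dv=0\), then for every pressure \(p\),*
\[
(\mathsf Lp,(v,0))^2\lesssim(\mathsf T_pp,p)(\mathsf K_{uu}v,v). \tag{2.3}
\]

*Proof.* Write \(\tau=\tau_0+\bar\tau I\), where \(\bar\tau\) is the mean of \(\operatorname{tr}\tau/3\) on each interaction region. Both terms belong to \(\Sigma_h\), and the splitting is orthogonal in the \(L^2\) and \(\mathcal A\) inner products.

If \(\tau_0^D\) vanishes on a region, normal continuity makes \(\tau_0\) a constant multiple of \(I\) there, and hence zero. Up to scaling there are finitely many types of region. Therefore
\[
\|\tau_0\|_{\mathcal A}^2\simeq\mu^{-1}\|\tau_0\|_{L^2}^2\simeq\mu^{-1}\|\tau^D\|_{L^2}^2,
\qquad
\|\bar\tau I\|_{\mathcal A}^2=K_{\rm dr}^{-1}\|\bar\tau\|_{L^2}^2. \tag{2.4}
\]
Let \(X_0\) and \(X_1\) be the squared \(L^2\)-dual norms of \(b(\cdot,v)\) on the two summands. Then
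\[
(\mathsf K_{uu}v,v)\simeq\mu(X_0+X_1)+\mu tX_1 .
\]
The tractions on the quarterfaces are independent degrees of freedom, so \(X_0+X_1\simeq h\|\nabla v\|^2\). Summing the jumps around each vertex \(x\in\{0,\dots,N\}^3\) gives
\[
b(\bar\tau I,v)=-2h^2\sum_x\bar\tau(x)Dv(x).
\]
Thus \(X_1\simeq h\|Dv\|^2\), which proves (2.2).

If \(Dv=0\), then \(b(\pi,v)^2=b(\pi_0,v)^2\le\|\pi_0\|_{\mathcal A}^2(\mathsf K_{uu}v,v)\). Since \(\pi^D=(\pi-\alpha_BpI)^D\), (2.4) and (F2) give \(\|\pi_0\|_{\mathcal A}^2\lesssim(\mathsf T_pp,p)\). ∎

**Remark 2.2.** Sections 3 and 4 use only (2.2). By Korn's inequality, (2.2) also holds for the scaled stiffness matrix of clamped trilinear elements on \((N+1)^3\) cubes with one-point integration of the \(\lambda\)-term. Both sections therefore apply to the \(Q_1\)–\(P_0\) element.

## 3. Lower bounds for multilevel methods

We first specify the admissible methods. We then construct loads to which all of their levels respond weakly.

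### 3.1. Multilevel families

**Definition 3.1.** A *multilevel family* with constant \(q\) and coarsening exponent \(\nu\) is a finite list of nonzero functions \(\varphi_i\in V\) and integers \(r_i\ge1\) such that \(\varphi_i\) is supported in a cube of \(r_i\times r_i\times r_i\) lattice points and
\[
\#\{i:r_i\ge r\}\le qN^3r^{-\nu}\qquad\text{for all }r\ge1. \tag{3.1}
\]
*Full coarsening* means \(\nu=3\).

If the family spans \(V\), its *additive preconditioner* is
\[
\mathsf B_u^{-1}:=\sum_i\varphi_i\varphi_i^\top. \tag{3.2}
\]

A *cycle of index \(\beta\ge0\)* is an error propagator \(E=(I-T_k)\cdots(I-T_1)\), where the \(T_j\) are \(a\)-self-adjoint with spectra in \([0,\omega]\), \(\omega<2\), and
\[
\sum_ja(T_jv,v)\le q\sum_ir_i^\beta\,\frac{a(v,\varphi_i)^2}{\|\varphi_i\|_a^2}\qquad\text{for all }v\in V. \tag{3.3}
\]

No nestedness, smoothness, or translation invariance is required. The functions and their scalings may depend on \(N\) and \(t\) in any way.

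To see how the usual methods fit, take any hierarchy of prolongations and regard its relaxation blocks as subspaces of \(V\). The coarsest solve counts as one block. Suppose that each block on level \(\ell\) is supported in a cube of side \(O(2^\ell)\), and that the dimensions of these blocks add up to \(O(N^32^{-\nu\ell})\). Diagonalizing the local solvers puts any BPX-type preconditioner [3] into the form (3.2).

For multigrid with Galerkin coarse matrices, choose an \(a\)-orthogonal basis in each block. An exact block solve \(T\) then satisfies \(a(Tv,v)=\sum a(v,\varphi_i)^2/\|\varphi_i\|_a^2\), with the sum taken over that basis. Hence (3.3) holds for a fixed number of block Gauss–Seidel or damped block Jacobi sweeps per visit, provided that level \(\ell\) is visited \(O(2^{\beta\ell})\) times. V-cycles have \(\beta=0\) and W-cycles have \(\beta=1\).

### 3.2. Alternating line loads

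Fix a power of two \(L\) with \(8L\le N\). Cut the mesh into
\[
n:=N^3/(128L^2)
\]
slabs of \(8L\times8L\times2\) cells. In each slab use local coordinates \(1\le x_1,x_2\le8L\). Introduce the \(L^2\) labels
\[
\alpha\in\{1,\dots,L\}\times\{3L+1,\dots,4L\}.
\]
The *line load* with label \(\alpha\) equals \(\frac12\chi e_1\) on the cells
\[
\alpha_1\le x_1<\alpha_1+3L,\qquad x_2=\alpha_2,
\]
in both layers of the slab, and vanishes elsewhere. For \(\eta\in\mathbb R^n\), let \(F_\alpha\eta\in V\) be \(\eta_k\) times this load in slab \(k\).

Let \(\zeta\) be the continuous function that equals \(1\) on \([3L,5L]\), vanishes outside \([2L,6L]\), and is linear on the two remaining intervals. Put \(\psi:=L\zeta(x_1)\zeta(x_2)\). Let \(U\eta\in V\) equal
\[
\eta_k\operatorname{curl}_{12}(\chi\psi)=\eta_k\,\chi\,(\delta_1m_2\psi,\,-m_1\delta_2\psi,\,0)
\]
in both layers of slab \(k\).

Consider a lattice cube \(X=X_1\times X_2\times X_3\) of side \(r\). We say that \(\alpha\) *meets* \(X\) if \(X_2\) contains an integer congruent to \(\alpha_2\) modulo \(8L\). It *ends in* \(X\) if, in addition, \(X_1\) contains an integer congruent to \(\alpha_1\) or \(\alpha_1+3L\). At most \(rL\) labels meet \(X\), and at most \(r^2\) end in it.

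The next lemma shows that a line load does the same work on \(U\eta\) for every label, while away from its endpoints it sees only the divergence.

**Lemma 3.2.** *For all \(\alpha\) and \(\eta,\eta'\in\mathbb R^n\),*
\[
DU\eta=0,\qquad\|U\eta\|_a\lesssim L|\eta|,\qquad(F_\alpha\eta',U\eta)=\tfrac L2\,\eta'\cdot\eta. \tag{3.4}
\]
*If \(\varphi\in V\) is supported in \(X\) and \(\|\varphi\|_a=1\), then*
\[
|F_\alpha^\top\varphi|\lesssim
\begin{cases}
0&\text{if \(\alpha\) does not meet \(X\)},\\
r\,t^{-1/2}&\text{if \(\alpha\) meets \(X\) but does not end in it},\\
r^{3/2}&\text{if \(\alpha\) ends in \(X\)}.
\end{cases} \tag{3.5}
\]

*Proof.* The field \(U\eta\) is a discrete curl and is bounded by \(|\eta_k|\) on slab \(k\). With (2.2), this gives the first two assertions of (3.4). The third follows from
\[
\sum_{x_1=\alpha_1}^{\alpha_1+3L-1}\delta_1m_2\psi(x_1,\alpha_2)
=\tfrac12\bigl(m_2\psi(\alpha_1+3L,\alpha_2)-m_2\psi(\alpha_1,\alpha_2)\bigr)=\tfrac L2 .
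\]

The first case of (3.5) is clear. The loads in different slabs have disjoint supports, each with at most \(2r\) cells in \(X\). The Cauchy–Schwarz and Friedrichs inequalities thus give
\[
|F_\alpha^\top\varphi|^2\le r\|\varphi\|^2\lesssim r^3\|\nabla\varphi\|^2,
\]
which proves the third case.

In the second case, \(X_1\) is either disjoint from the \(x_1\)-ranges of all the loads or contained in one of them. Only the latter possibility matters. Then \(r\le3L\), so only one vertical stack of slabs contributes. The nonzero entries of \(F_\alpha^\top\varphi\) are values of
\[
g(x_2,x_3):=\sum_{x_1\in\mathbb Z}\chi\,m_3\varphi_1(x_1,x_2,x_3)
\]
at one fixed \(x_2\) and distinct \(x_3\).

For finitely supported \(u\), we have \(\sum_{x_1}\chi_1m_1u=0\) and \(\sum_{x_1}\chi_1\delta_1u=-\sum_{x_1}\chi_1u\). Together with (2.1), this yields
\[
\delta_2g=\sum_{x_1}\chi\,D\varphi .
\]
In each plane \(x_3=\text{const}\), \(D\varphi\) has at most \((r+1)^2\) nonzero values. Summation in \(x_2\) therefore gives
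\[
|g(x_2,x_3)|^2\le4(r+1)^2\|D\varphi(\cdot,\cdot,x_3)\|^2 .
\]
Now sum over \(x_3\) and use \(\|D\varphi\|^2\lesssim t^{-1}\). ∎

### 3.3. Averaging over the lines

For each label we restrict the amplitudes \(\eta\) so that the load annihilates the functions that would respond most strongly. This removes few directions on average. We then average over the labels, which spreads out the endpoints.

In the rest of this section, \(2<\nu\le3\), constants may depend on \(q,\nu,\beta,\omega\), and
\[
\Lambda:=\min\Bigl\{N^2,\;t^{\frac{2(\nu-1)}{\nu+2+\beta}}\Bigr\},
\qquad
\|f\|_*:=\sup_{0\ne v\in V,\;Dv=0}\frac{(f,v)}{\|v\|_a}.
\]

**Proposition 3.3.** *Let \(\Lambda\ge64\). For every multilevel family there is a subspace \(\mathcal F\subset V\) of dimension at least \(N^3/(4\Lambda)\) such that*
\[
\sum_ir_i^\beta\,\frac{(f,\varphi_i)^2}{\|\varphi_i\|_a^2}\lesssim\Lambda^{-1}\|f\|_*^2\qquad\text{for all }f\in\mathcal F. \tag{3.6}
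\]

*Proof.* Normalize \(\|\varphi_i\|_a=1\), and let \(X^i\) be the cube assigned to \(\varphi_i\). Take for \(L\) the largest power of two with \(64L^2\le\Lambda\). Put \(R:=C_0L^{1/(\nu-1)}\). The constants \(C_0,r_0\ge1\) are chosen below. Dyadic summation of (3.1) gives
\[
\sum_{r_i\ge R}r_i\lesssim N^3R^{1-\nu},\qquad
\sum_{r_i\ge r_0}r_i^2\lesssim N^3r_0^{2-\nu},\qquad
\sum_{r_i<R}r_i^{4+\beta}\lesssim N^3R^{4+\beta-\nu}. \tag{3.7}
\]

For each label \(\alpha\), collect the vectors \(F_\alpha^\top\varphi_i\) for which

- \(r_i\ge R\) and \(\alpha\) meets \(X^i\), or
- \(r_i\ge r_0\) and \(\alpha\) ends in \(X^i\).

Let \(P_\alpha\) be the orthogonal projection of \(\mathbb R^n\) onto their orthogonal complement. Define
\[
F:=L^{-1}\sum_\alpha F_\alpha P_\alpha,\qquad\bar P:=L^{-2}\sum_\alpha P_\alpha .
\]
Counting the collected vectors and using (3.7), we obtain
\[
\operatorname{tr}(I-\bar P)\le L^{-2}\Bigl(L\sum_{r_i\ge R}r_i+\sum_{r_i\ge r_0}r_i^2\Bigr)
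\lesssim n\bigl(C_0^{1-\nu}+r_0^{2-\nu}\bigr).
\]
Since \(\nu>2\), we can fix \(C_0\) and \(r_0\), depending only on \(q\) and \(\nu\), so that this trace is at most \(n/8\). Then \(\bar P\eta\cdot\eta\ge\frac12|\eta|^2\) on a subspace of codimension at most \(n/4\). Moreover, (3.4) gives, for \(\eta\neq0\),
\[
\|F\eta\|_*\ge\frac{(F\eta,U\eta)}{\|U\eta\|_a}\gtrsim L\,\frac{\bar P\eta\cdot\eta}{|\eta|}. \tag{3.8}
\]

Next consider \(F^\top\varphi_i=L^{-1}\sum_\alpha P_\alpha F_\alpha^\top\varphi_i\). It vanishes if \(r_i\ge R\). If \(r_i<R\), the labels that meet \(X^i\) without ending there contribute \(O(r_i^2t^{-1/2})\), by (3.5). The labels that end in \(X^i\) contribute nothing if \(r_i\ge r_0\), and \(O(L^{-1})\) otherwise. Hence the positive semidefinite matrix
\[
G:=\sum_ir_i^\beta(F^\top\varphi_i)(F^\top\varphi_i)^\top
\]
satisfies
\[
\operatorname{tr}G\lesssim N^3\bigl(L^{-2}+t^{-1}R^{4+\beta-\nu}\bigr)\lesssim N^3L^{-2}\lesssim n .
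\]
The middle inequality uses \(t\ge L^{(\nu+2+\beta)/(\nu-1)}\). Consequently \(G\eta\cdot\eta\lesssim|\eta|^2\) on a second subspace of codimension at most \(n/4\).

On the intersection of the two subspaces, (3.8) gives \(\|F\eta\|_*^2\gtrsim L^2|\eta|^2\). Thus \(F\) is injective there, and \(G\eta\cdot\eta\lesssim L^{-2}\|F\eta\|_*^2\). The image \(\mathcal F\) has dimension at least \(n/2\ge N^3/(4\Lambda)\) and satisfies (3.6). ∎

### 3.4. Additive preconditioners and multigrid cycles

**Theorem 3.4 (Lower bound).** *Consider any multilevel family with \(2<\nu\le3\).*

*(a) Take \(\beta=0\) in \(\Lambda\), and let \(\lambda_u\) be the largest eigenvalue of \(\mathsf B_u^{-1}\mathsf K_{uu}\). At least \(N^3/(4\Lambda)\) eigenvalues are at most \(C\lambda_u/\Lambda\). In particular, full coarsening implies*
\[
\kappa(\mathsf B_u^{-1}\mathsf K_{uu})\ge c\min\{h^{-2},t^{4/5}\}.
\]

*(b) Every cycle of index \(\beta\) satisfies \(a(Ev,v)\ge(1-C/\Lambda)\|v\|_a^2\) on a subspace of dimension at least \(N^3/(4\Lambda)\). In particular, full coarsening implies*
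\[
\|E\|_a\ge1-\frac{C}{\min\{h^{-2},t^{4/(5+\beta)}\}} .
\]

*Proof.* For \(\Lambda<64\), both assertions hold after enlarging \(C\). Assume \(\Lambda\ge64\).

(a) From \(\varphi_i\varphi_i^\top\preceq\mathsf B_u^{-1}\preceq\lambda_u\mathsf K_{uu}^{-1}\) we get \((\mathsf K_{uu}\varphi_i,\varphi_i)\le\lambda_u\). For \(f\in\mathcal F\), Proposition 3.3 therefore gives
\[
(\mathsf B_u^{-1}f,f)\lesssim\frac{\lambda_u}{\Lambda}\sup_{Dv=0}\frac{(f,v)^2}{(\mathsf K_{uu}v,v)}
\le\frac{\lambda_u}{\Lambda}(\mathsf K_{uu}^{-1}f,f). \tag{3.9}
\]
The min–max principle proves (a).

(b) We use a standard type of comparison between multiplicative and additive methods; compare [10]. Put \(v_0=v\), \(v_j=(I-T_j)v_{j-1}\), and
\[
X:=a(v-Ev,v),\qquad Y:=\sum_ja(T_jv_{j-1},v_{j-1}).
\]
Telescoping the energy gives \(2X\ge\|v\|_a^2-\|Ev\|_a^2\ge(2-\omega)Y\). Since \(X=\sum_ja(T_jv_{j-1},v)\), the Cauchy–Schwarz inequality gives \(X^2\le Y\sum_ja(T_jv,v)\). It follows that
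\[
a(v-Ev,v)\le\frac2{2-\omega}\sum_ja(T_jv,v). \tag{3.10}
\]
For \(f\in\mathcal F\), define \(v\) by \(a(v,\cdot)=(f,\cdot)\). Then \(\|f\|_*\le\|v\|_a\), and (3.3), (3.6), and (3.10) prove (b). ∎

## 4. A preconditioner of optimal order

We now show that the exponent \(4/5\) cannot be increased. The proof above suggests how to proceed. Its critical functions have width \(R\simeq t^{1/5}\), and full coarsening allows just enough of them to form channels with spacing \(R^2\) in every layer of the mesh.

We combine these channels with auxiliary spaces in the manner of Hiptmair and Xu [11]. Rerouting a field through a sparse network is also the idea behind support-graph preconditioners [1].

Let \(R\) be the largest power of two with \(R^5\le t\), and let \(L:=\min\{R^2,N\}\). Then
\[
L^2\le\min\{N^2,t^{4/5}\};\qquad\text{if }L<N,\text{ then }L=R^2\text{ and }t\le32RL^2. \tag{4.1}
\]

### 4.1. A periodic auxiliary family

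In this subsection and the next, functions live on the torus \((\mathbb Z/2N\mathbb Z)^3\), and
\[
\|y\|_D^2:=\|y\|^2+t\|Dy\|^2 .
\]
For dyadic \(r\le N\), let \(\phi_{r,k}\) be the periodic trilinear hat functions on the grid \(r\mathbb Z^3\), multiplied by \(r^{-1/2}\). We use the classical BPX norm equivalence [2, 13]. For dyadic \(\ell\le N\), uniformly in \(\ell\) and \(N\),
\[
\min\Bigl\{|\gamma|^2:z=\sum_{r\le\ell}\sum_k\gamma_{r,k}\phi_{r,k}\Bigr\}\simeq\|\nabla z\|^2+\ell^{-2}\|z\|^2. \tag{4.2}
\]
After trilinear interpolation and rescaling by \(\ell\), this is the \(H^1\) equivalence for uniform refinements of a mesh of unit cubes.

For a two-component field \(Z\) and a scalar \(\psi\), define
\[
JZ:=\chi\,(m_2Z_1,\,m_1Z_2,\,0),\qquad dZ:=\delta_2Z_1+\delta_1Z_2,\qquad\operatorname{rot}\psi:=(\delta_1\psi,-\delta_2\psi).
\]
By (2.1),
\[
DJZ=\chi\,m_1m_2m_3\,dZ,\qquad J\operatorname{rot}\psi=\operatorname{curl}_{12}(\chi\psi). \tag{4.3}
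\]

The periodic family has three groups.

- **(P1)** The fields \(\operatorname{curl}_{ij}\phi_{r,k}\), for \(r\le N\).
- **(P2)** The fields \(t^{-1/2}\phi_{r,k}e_j\) and \(t^{-1/2}\chi_1\chi_2\chi_3\phi_{r,k}e_j\), for \(r\le L\).
- **(P3)** If \(L<N\), the channel segments \(t^{-1/2}J(g,0)\) and their images under all permutations of the axes. Here \(g\) is the product of the indicator of an interval \(kL\le x_1<kL+R\), a hat function in \(x_2\) on the grid \(R\mathbb Z\), and the indicator of one value of \(x_3\).

Group (P3) has \(O\bigl((N/L)(N/R)N\bigr)=O(N^3/R^3)\) members of width \(O(R)\). The whole family therefore satisfies (3.1) with \(\nu=3\) and an absolute constant.

Its members \(\varphi_i\) also satisfy
\[
\Bigl\|\sum_i\gamma_i\varphi_i\Bigr\|_D\lesssim|\gamma|. \tag{4.4}
\]
For (P1) and (P2), this follows from (4.2), from \(L^2\le t\), and from
\[
\|\operatorname{curl}_{ij}\psi\|_D\lesssim\|\nabla\psi\|,\qquad\|Dz\|+\|D(\chi_1\chi_2\chi_3z)\|\lesssim\|\nabla z\| .
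\]
For (P3), it follows from (4.3), from \(R^2\le t\), and from the elementary estimates
\[
\Bigl\|\sum_g\gamma_gg\Bigr\|^2\simeq R^2|\gamma|^2,\qquad\Bigl\|\delta_2\sum_g\gamma_gg\Bigr\|^2\lesssim|\gamma|^2. \tag{4.5}
\]

Let \(\mathcal N(y)\) be the least value of \(|\gamma|^2\) among all representations \(y=\sum_i\gamma_i\varphi_i\). Its square root is a norm.

We use the unitary Fourier transform. At frequency \(\theta\), write \(s_j=\sin(\theta_j/2)\) and \(c_j=\cos(\theta_j/2)\). Multiplication by \(\chi_1\chi_2\chi_3\) exchanges \(|s_j|\) and \(|c_j|\). Splitting the frequencies according to whether \(|s|\le|c|\), we obtain from (4.2)
\[
\mathcal N(y)\lesssim t\sum_\theta\bigl(\min\{|s|^2,|c|^2\}+L^{-2}\bigr)|\hat y(\theta)|^2. \tag{4.6}
\]
Group (P1) gives in addition
\[
\mathcal N(\operatorname{curl}_{ij}\psi)\lesssim\|\nabla\psi\|^2, \tag{4.7}
\]
because the mean of \(\psi\) may be subtracted.

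### 4.2. Routing through the channels

The following lemma treats the frequencies near the checkerboard modes.

**Lemma 4.1.** *Let \(L<N\). Suppose that \(y_3=0\) and that \(\hat y\) is supported where \(|c_1|,|c_2|<1/(2L)\). Then \(\mathcal N(y)\lesssim L^2\|y\|_D^2\).*

*Proof.* The spectrum of \(\chi y\) lies where \(|s_1|,|s_2|<1/(2L)\). There \(m_1\) and \(m_2\) have bounded inverses, so \(y=JZ\) for a field \(Z\) with spectrum in the same set. With \(\rho:=dZ\), (4.3) gives, for \(j=1,2\),
\[
\begin{gathered}
\|Z\|\lesssim\|y\|,\qquad\|m_3\rho\|\lesssim\|Dy\|,\\
L\|\delta_jZ\|+L\|\rho\|\lesssim\|Z\|,\qquad L\|\delta_j\rho\|\lesssim\|\rho\|.
\end{gathered} \tag{4.8}
\]

We introduce three one-dimensional operators for each \(w\in\{R,L\}\). Write \(x=kL+l\) with \(0\le l<L\). Put \(\tau(l)=\min\{l/w,1\}\) and \(\sigma_k(u)=\sum_{0\le l'<L}u(kL+l')\). Define
\[
\begin{aligned}
A^wu(x)&:=u(kL)+\tau(l)\bigl(u(kL+L)-u(kL)\bigr),\\
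Q^wu(x)&:=\bigl(\tau(l+1)-\tau(l)\bigr)\sigma_k(u),\\
H^wu(x)&:=2\sum_{0\le l'<l}u(kL+l')-2\tau(l)\sigma_k(u).
\end{aligned}
\]
Thus \(Q^w\) moves the sum over each block onto its first \(w\) points. Direct calculation gives
\[
\delta H^w=I-Q^w,\qquad H^w\delta=I-A^w,\qquad\delta A^w=Q^w\delta,\qquad Q^RQ^L=Q^R, \tag{4.9}
\]
and
\[
\begin{gathered}
\|H^w\|\le2L,\qquad\|Q^w\|^2=L/w,\qquad\|\delta Q^L\|^2\le1/L,\\
\|A^wu\|\le\|u\|+2L\|\delta u\|.
\end{gathered} \tag{4.10}
\]
A subscript indicates the coordinate in which an operator acts. Operators in different coordinates commute.

Set
\[
Z':=(A_2^LZ_1,\,Q_2^LZ_2),\qquad Z'':=(Q_1^RZ_1',\,A_1^RZ_2'),\qquad Z^\sharp:=Z''+\operatorname{rot}(H_2^RZ_2'').
\]
By (4.9), \(dZ'=Q_2^L\rho\), and
\[
\begin{aligned}
Z&=Z'-\operatorname{rot}(H_2^LZ_2)+(H_2^L\rho,\,0),\\
Z'&=Z''+\operatorname{rot}(H_1^RZ_1')+(0,\,H_1^RQ_2^L\rho).
\end{aligned}
\]
Hence \(Z=Z^\sharp+\operatorname{rot}\psi+W\), where
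\[
\begin{aligned}
Z^\sharp&=\bigl(Q_1^R(A_2^LZ_1+H_2^RQ_2^L\delta_1Z_2),\;Q_2^RA_1^RZ_2\bigr),\\
\psi&=-H_2^LZ_2+H_1^RZ_1'-H_2^RZ_2'',\\
W&=(H_2^L\rho,\;H_1^RQ_2^L\rho).
\end{aligned}
\]
We estimate the three terms in turn.

In each layer, \(Z_1^\sharp\) is supported on the strips \(kL\le x_1<kL+R\) and is constant across each strip. It is piecewise linear in \(x_2\) with nodes in \(R\mathbb Z\), because \(H^RQ^Lu(x)=2(l/L-\min\{l/R,1\})\sigma_k(u)\). The same holds for \(Z_2^\sharp\) with the axes exchanged. So \(JZ^\sharp\) is a combination of channel segments. By (4.8) and (4.10), \(\|Z^\sharp\|^2\lesssim(L/R)\|Z\|^2=R\|Z\|^2\). Then (4.5) and (4.1) give
\[
\mathcal N(JZ^\sharp)\lesssim tR^{-2}\|Z^\sharp\|^2\lesssim(t/R)\|Z\|^2\lesssim L^2\|y\|^2 .
\]

The same bounds give \(\|\psi\|\lesssim L\|Z\|\). By (4.3) and (4.7),
\[
\mathcal N(J\operatorname{rot}\psi)\lesssim\|\psi\|^2\lesssim L^2\|y\|^2 .
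\]

Finally, the four in-plane differences of \(W\) are
\[
H_2^L\delta_1\rho,\qquad(I-Q_2^L)\rho,\qquad(I-Q_1^R)Q_2^L\rho,\qquad H_1^R\delta_2Q_2^L\rho .
\]
Each has squared norm \(O(L\|\rho\|^2)\). Also \(\|W\|\lesssim L\|\rho\|\) and \(\|m_3W\|\lesssim L\|m_3\rho\|\). Apply (4.6) with the weight \(|c|^2\), and use (2.1), (4.8), and (4.1):
\[
\begin{aligned}
\mathcal N(JW)&\lesssim t\bigl(\|\delta_1W\|^2+\|\delta_2W\|^2+\|m_3W\|^2+L^{-2}\|W\|^2\bigr)\\
&\lesssim(t/L)\|y\|^2+L^2t\|Dy\|^2\lesssim L^2\|y\|_D^2 .
\end{aligned}
\]
Adding the three estimates proves the lemma. ∎

**Proposition 4.2.** *Suppose that \(\hat y\) vanishes at \(\theta=0\) and wherever two of the \(c_j\) vanish. Then \(\mathcal N(y)\lesssim L^2\|y\|_D^2\).*

*Proof.* Splitting \(y\) into boundedly many sets of frequencies is orthogonal for \(\|\cdot\|_D\). By symmetry, we may therefore assume that \(|c_1|\le|c_2|\le|c_3|\) on the support of \(\hat y\). Then \(|s_1|=\max_j|s_j|>0\). Up to scalar factors of modulus one, the symbols of \(D\) and \(\operatorname{curl}_{j1}\) are
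\[
(s_1c_2c_3,\;c_1s_2c_3,\;c_1c_2s_3)\qquad\text{and}\qquad c_js_1e_j-s_jc_1e_1 .
\]

For \(j=2,3\), at all frequencies with \(|c_j|\ge1/(2L)\), remove \(\hat y_j\) by subtracting a field \(\operatorname{curl}_{j1}\psi_j\). There \(|\hat\psi_j|=|\hat y_j|/|c_js_1|\), so (4.7) gives
\[
\mathcal N(\operatorname{curl}_{j1}\psi_j)\lesssim L^2\|y\|^2 .
\]
The remainder \(y'\) has \(Dy'=Dy\). It also satisfies \(|\hat y'|\lesssim|\hat y|\), because \(|s_jc_1|\le|c_js_1|\). Split its frequencies into three sets.

*The set \(|c_2|\ge1/(2L)\).* Only \(\hat y_1'\) remains, so \(|\widehat{Dy}|=|s_1c_2c_3|\,|\hat y'|\). Since \(|s|^2+|c|^2=3\),
\[
\min\{|s|^2,|c|^2\}\,|\hat y'|^2\le6s_1^2c_3^2|\hat y'|^2\le24L^2|\widehat{Dy}|^2 .
\]
If \(L=N\), the term \(L^{-2}\) in (4.6) is dominated by this minimum, since \(|s|\ge1/N\) and \(|c|\ge1/(2N)\). If \(L<N\), then \(tL^{-2}\lesssim L^2\) by (4.1). In both cases (4.6) gives the required bound.

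If \(L=N\), then \(|c_2|<1/(2L)\) forces \(c_1=c_2=0\), where \(\hat y\) vanishes. So we may assume \(L<N\) for the other two sets.

*The set \(|c_3|<1/(2L)\).* Here \(|c|\le1/L\), and (4.6) gives the bound \(tL^{-2}\|y\|^2\lesssim L^2\|y\|^2\).

*The set \(|c_2|<1/(2L)\le|c_3|\).* Here \(\hat y_3'=0\), and Lemma 4.1 applies. ∎

### 4.3. The clamped problem

The norm \(\|\cdot\|_D\) overestimates the energy of smooth displacements. We remove these first, using a family that respects the boundary condition.

**Lemma 4.3.** *There is a fully coarsened family \(\{\varphi_i^0\}\subset V\), with an absolute constant, such that \(\|\sum_i\gamma_i\varphi_i^0\|_a\lesssim|\gamma|\) for all \(\gamma\), and every \(v\in V\) can be written as*
\[
v=\sum_i\gamma_i\varphi_i^0+y,\qquad|\gamma|+\|y\|_D\lesssim\|v\|_a .
\]

*Proof.* Identify lattice functions with piecewise constant functions on \(\Omega_N=(0,N)^3\), so that cell \(x\) is \(\prod_j(x_j-1,x_j)\). We use two published results, rescaled from the unit cube.

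- Every \(u\in H_0^1(\Omega_N)^3\) equals \(\operatorname{curl}\psi+w\), with \(\psi\in H_0^2(\Omega_N)^3\), \(w\in H_0^1(\Omega_N)^3\), \(|\psi|_{H^2}\lesssim|u|_{H^1}\), and \(|w|_{H^1}\lesssim\|\operatorname{div}u\|_{L^2}\) [5].
- The space \(L^2(\Omega_N)\) has an orthonormal basis of compactly supported \(C^3\) wavelets \(\Phi\) with scales \(r_\Phi\in\{N2^{-j}:j\ge0\}\). There are \(O((N/r)^3)\) wavelets of scale \(r\), and their supports have diameter \(O(r)\). For \(k=1,2\) and \(u\in H_0^k(\Omega_N)\), one has \(|u|_{H^k}^2\simeq\sum_\Phi r_\Phi^{-2k}(u,\Phi)_{L^2}^2\) [16, Chapters 2 and 3].

For \(u\in H_0^1(\Omega_N)^3\), let \((\Pi u)_j(x)\) be the average of \(u_j\) over the two faces of cell \(x\) normal to \(e_j\). By the divergence theorem, \(D\Pi u\) is \(\frac12m_1m_2m_3\) applied to the cell averages of \(\operatorname{div}u\). With the trace and Poincaré inequalities, this gives
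\[
\|u-\Pi u\|_{L^2}+\|\nabla\Pi u\|\lesssim|u|_{H^1},\qquad\|D\Pi u\|\lesssim\|\operatorname{div}u\|_{L^2}. \tag{4.11}
\]
Take for \(\{\varphi_i^0\}\) the nonzero fields among
\[
r_\Phi^2\,\Pi\operatorname{curl}(\Phi e_j),\qquad t^{-1/2}r_\Phi\,\Pi(\Phi e_j),\qquad r_\Phi\ge1,\quad j=1,2,3 .
\]
Full coarsening and the bound on linear combinations follow from the wavelet properties and (4.11).

To decompose \(v\), we first lift it to a continuous field. Let \(B(\xi)=\max\{1-|\xi|,0\}\) and
\[
B_0(\xi):=\tfrac12\bigl(B(\xi+1)+B(\xi)\bigr),\qquad B_1(\xi):=\int_\xi^{\xi+1}B .
\]
Define
\[
\tilde v_j(\xi):=\sum_xv_j(x)\,B_1(\xi_j-x_j)\prod_{k\ne j}B_0(\xi_k-x_k).
\]
Then \(\operatorname{div}\tilde v\) is the trilinear interpolant of \(2Dv\). The integer translates of \(B_0\), and those of \(B_1\), sum to one. Hence \(\|\tilde v-v\|_{L^2}+|\tilde v|_{H^1}\lesssim\|\nabla v\|\).

The support of \(\tilde v\) lies in \([-1,N+1]^3\), so
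\[
u(\xi):=\tilde v\bigl((1+2/N)\xi-(1,1,1)\bigr)
\]
belongs to \(H_0^1(\Omega_N)^3\). This dilation moves the points of \(\Omega_N\) by at most \(\sqrt3\). Integrating \(\nabla\tilde v\) along the displacement gives
\[
\|u-v\|_{L^2(\Omega_N)}+|u|_{H^1}\lesssim\|\nabla v\|,\qquad\|\operatorname{div}u\|_{L^2}\lesssim\|Dv\| .
\]

Write \(u=\operatorname{curl}\psi+w\) as above. Let \(\psi'\) and \(w'\) be the wavelet expansions truncated to the scales \(r_\Phi\ge1\), and put \(u'=\operatorname{curl}\psi'+w'\). Then \(\Pi u'=\sum_i\gamma_i\varphi_i^0\) with
\[
|\gamma|^2\lesssim|\psi|_{H^2}^2+t|w|_{H^1}^2\lesssim\|v\|_a^2 .
\]
The wavelet norm equivalences also give
\[
\|u-u'\|_{L^2}+|u'|_{H^1}\lesssim\|\nabla v\|,\qquad\|\operatorname{div}u'\|_{L^2}\lesssim|w|_{H^1}\lesssim\|Dv\| .
\]
By (4.11), \(y:=v-\Pi u'\) satisfies \(\|y\|\lesssim\|\nabla v\|\) and \(\|Dy\|\lesssim\|Dv\|\). ∎

**Theorem 4.4 (Upper bound).** *There is an absolute constant \(q_0\) such that, for every \(N\) and \(t\), some fully coarsened family with constant \(q_0\) satisfies*
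\[
\kappa(\mathsf B_u^{-1}\mathsf K_{uu})\le C\min\{h^{-2},t^{4/5}\}.
\]

*Proof.* Extend \(y\in V\) to a periodic field \(\mathcal Ey\) by the reflections \(x_j\mapsto1-x_j\), taking \(y_j\) odd in direction \(j\) and even in the other two directions. At a vertex of the closed cube that lies on exactly \(k\) boundary planes, \(D\mathcal Ey=2^kDy\). Hence \(\|\mathcal Ey\|_D\simeq\|y\|_D\).

Oddness makes the mean of \(\mathcal Ey\) vanish. A component that is even in direction \(j\) has no Fourier mode with \(c_j=0\). Each component is even in at least one of any two directions, so \(\mathcal Ey\) satisfies the hypothesis of Proposition 4.2.

Let \(\mathcal R\) average a periodic field over the eight signed reflections and restrict the result to the cube. Then \(\mathcal R\mathcal E=I\), and \(\mathcal R\) does not increase the width of a support. The reflections are isometries for \(\|\cdot\|_D\), so
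\[
\|\mathcal Rz\|_a\lesssim\|\mathcal Rz\|_D\lesssim\|z\|_D .
\]

Now join the family of Lemma 4.3 to the nonzero images of (P1)–(P3) under \(\mathcal R\). The resulting family \(\{\varphi_i\}\) is fully coarsened. By Lemma 4.3 and (4.4),
\[
\Bigl\|\sum_i\gamma_i\varphi_i\Bigr\|_a\lesssim|\gamma|\qquad\text{for all }\gamma .
\]
By Lemma 4.3 and Proposition 4.2, every \(v\in V\) has a representation with \(|\gamma|^2\lesssim L^2\|v\|_a^2\). Since \((\mathsf B_uv,v)\) is the least \(|\gamma|^2\) among all representations,
\[
\|v\|_a^2\lesssim(\mathsf B_uv,v)\lesssim L^2\|v\|_a^2 .
\]
The theorem follows from (4.1). ∎

## 5. Block preconditioners for the Biot system

### 5.1. The optimal condition number

For an SPD matrix \(\mathcal P\), let \(\kappa(\mathcal P^{-1}\mathcal A_{\rm red})\) be the ratio of the largest to the smallest eigenvalue modulus. The next result shows that the other blocks cannot compensate for the displacement solver.

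**Theorem 5.1.** *Let \(h\le h_0\) and \(q\ge q_0\). Let \(\mathcal P=\operatorname{diag}(\mathsf B_u,\mathsf B_{\gamma p})\), where \(\mathsf B_u\) ranges over the additive preconditioners of fully coarsened families with constant \(q\), and \(\mathsf B_{\gamma p}\) ranges over all SPD matrices acting on rotation and pressure. Then*
\[
\inf_{\mathcal P}\kappa(\mathcal P^{-1}\mathcal A_{\rm red})\simeq\min\{h^{-2},(1+\lambda/\mu)^{4/5}\}.
\]
*The constants depend only on \(q\) and the stabilization parameter. In particular, the storage coefficient may vanish.*

*Proof.* Let \(\Lambda\) denote the right-hand side. The preconditioner of Theorem 4.4 can be scaled so that \(\mathsf K_{uu}\preceq\mathsf B_u\preceq C\Lambda\mathsf K_{uu}\). Combining this with (F3) gives the upper bound.

For the lower bound, we may assume \(\Lambda\ge64\). By (F1), the mechanics block of \(\mathcal A_{\rm red}^{-1}\) is \(-\mathsf S^{-1}\), where
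\[
\mathsf S:=\mathsf K_m+\mathsf L\mathsf T_p^{-1}\mathsf L^\top .
\]
If \(Dv=0\), then (2.3) gives \((\mathsf S(v,0),(v,0))\lesssim(\mathsf K_{uu}v,v)\). Take \(0\ne f\in\mathcal F\) and put \(g=(f,0,0)\). By (3.9),
\[
-(\mathcal A_{\rm red}^{-1}g,g)\gtrsim\sup_{Dv=0}\frac{(f,v)^2}{(\mathsf K_{uu}v,v)}\gtrsim\frac{\Lambda}{\lambda_u}(\mathcal P^{-1}g,g).
\]
Thus \(\mathcal P^{-1}\mathcal A_{\rm red}\) has an eigenvalue in \([-C\lambda_u/\Lambda,0)\). Its Rayleigh quotient on vectors \((v,0,0)\) shows that it also has an eigenvalue at most \(-\lambda_u\). ∎

### 5.2. The aggregation two-grid solver

The displacement solver in [17, Section 3.4] combines vertex-patch Gauss–Seidel with componentwise affine functions on nonoverlapping vertex-centered aggregates. We take the aggregates to be the blocks \(\prod_j\{2k_j-1,2k_j\}\). This coarse space contains half of all unknowns, and an exact solve on it is not covered by Definition 3.1. The line loads nevertheless apply.

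**Proposition 5.2.** *Let \(N\ge16\). If \(E\) consists of exact Galerkin coarse corrections and at most \(k\) vertex-patch sweeps, in any order, then*
\[
\|E\|_a\ge1-\frac{Ck}{\min\{h^{-2},t\}} .
\]

*Proof.* Take \(L=N/8\), so that \(n=N/2\). Form \(F\) as in Proposition 3.3, now with \(P_\alpha=I\) for odd \(\alpha_1\) and \(P_\alpha=0\) otherwise. Then \(\bar P=I/2\), and (3.8) gives \(\|F\eta\|_*\gtrsim N|\eta|\). On each aggregate, \(F\eta\) is a multiple of \(\chi_1\chi_2e_1\), so it annihilates the coarse space.

Choose \(a\)-orthonormal bases of the vertex patches. They contain \(O(N^3)\) functions \(\varphi_i\) in total, and (3.5) gives \(|F^\top\varphi_i|^2\lesssim t^{-1}+N^{-2}\). By averaging over an orthonormal basis of \(\mathbb R^n\), we find a unit vector \(\eta\) with
\[
\sum_i(F\eta,\varphi_i)^2\lesssim N^2(t^{-1}+N^{-2})\lesssim(t^{-1}+N^{-2})\|F\eta\|_*^2 .
\]
Apply (3.10) to the function \(v\) with \(a(v,\cdot)=(F\eta,\cdot)\). The coarse corrections contribute zero to its right-hand side. ∎

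This is a worst-case estimate. It does not conflict with the moderate GMRES counts reported in [17] for particular right-hand sides.

## 6. Conclusions

On uniform dyadic meshes of a clamped cube, the parameter-independent bounds of [17] cannot survive the replacement of the displacement solve by a fully coarsened additive multilevel method. The best attainable condition number has order \(\min\{h^{-2},(1+\lambda/\mu)^{4/5}\}\), both for the displacement block and for the condensed Biot system. Galerkin cycles of any fixed index also lose robustness, whatever local prolongations are used.

We have proved sharpness for full coarsening and additive methods. We do not know whether the exponents for \(\beta>0\) or \(2<\nu<3\) are optimal. The lower bound does not cover two-dimensional problems, semicoarsening with \(\nu\le2\), inner Krylov acceleration between levels, or saddle-point solvers that reintroduce a vertex pressure. These remain possible routes to a robust solver.
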